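\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\def\R{{\mathbb R}}
\def\PP{{\mathbb P}}
\def\EE{{\mathbb E}}
\def\F{{\cal F}}
\def\L{{\cal L}}
\def\N{{\cal N}}
\def\HH{{\cal H}}
\def\one{{\bf 1}}
\def\eps{\varepsilon}
\def\minimize{\mathop{\rm minimize}\limits}
\def\maximize{\mathop{\rm maximize}\limits}
\def\dom{\mathop{\rm dom}\nolimits}
\def\ri{\mathop{\rm ri}\nolimits}
\def\dist{\mathop{\rm dist}\nolimits}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{Duality gaps and the law of large numbers for multistage stochastic programs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the limit of Monte Carlo scenario tree approximations of a convex multistage stochastic program. If the problem is feasible and its objective has an integrable lower bound, the sampled optimal values always converge, and the limit is the optimal value of a dual problem. For linear programs and for real-valued objectives, sampling is therefore consistent if and only if there is no duality gap. The same holds for all convex objectives once certain implicit equality constraints are added. No compactness, recourse or continuity in the random data is assumed. For objectives without a lower bound that satisfy the condition of Perkki\"o, we characterize the sampling schemes for which the result remains valid. We also prove convergence of strategies and apply the results to utility maximization.
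\end{abstract}

\section{Introduction}

Let $P$ be a Borel probability measure on a product $\Omega=\Xi_1\times\cdots\times\Xi_T$ of Polish spaces, let $\F_t$ be generated by the coordinates $\xi_1,\ldots,\xi_t$ and the null sets, and consider the multistage stochastic program
\begin{equation}\label{p}\tag{P}
\minimize\quad Eh(x):=\int h(x(\omega),\omega)dP(\omega)\quad\text{over $x\in\N$},
\end{equation}
where
\[
\N=\{(x_t)_{t=0}^T\mid x_t\in L^0(\Omega,\F_t,P;\R^{n_t})\}.
\]
Here $h$ is a proper convex normal integrand on $\R^n$, $n=n_0+\cdots+n_T$. That is, $h$ is jointly measurable and each $h(\cdot,\omega)$ is proper, convex and lower semicontinuous. Constraints are expressed by infinite values of $h$, and an expectation is $+\infty$ when the positive part is not integrable. Our standing assumption is that \eqref{p} is feasible, and we fix an $\bar x\in\N$ with $Eh(\bar x)<\infty$. The dual problem of Rockafellar and Wets \cite{rw76} is
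\begin{equation}\label{d}\tag{D}
\maximize\quad -Eh^*(v)\quad\text{over $v\in\N^\perp$},
\end{equation}
where $h^*$ is the $\omega$-wise conjugate, $\N^\perp=\{v\in L^1\mid E_tv_t=0\ \forall t\}$ and $E_t$ is the conditional expectation given $\F_t$. We denote the two optimal values by $p(h)$ and $d(h)$.

Pennanen and Perkki\"o \cite{pp12} ruled out duality gaps in problems where $h$ has an integrable lower bound and
\[
\L=\{x\in\N\mid h^\infty(x)\le 0\}
\]
is a linear space, $h^\infty$ being the recession function. In liquid financial markets, linearity of $\L$ is the no-arbitrage condition. Perkki\"o \cite{per14} replaced the lower bound by
\begin{equation}\label{lb}
h(x,\omega)\ge x\cdot v(\omega)+\lambda[x\cdot v(\omega)]^++\beta(\omega)
\end{equation}
for some $v\in\N^\perp$, $\lambda>0$ and $\beta\in L^1$. See \cite{pp22a,pp22b} for the later development of the theory. The present article asks what a duality gap means for someone who only wants to solve \eqref{p}.

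In practice, \eqref{p} is usually replaced by a problem on a finite scenario tree drawn at random. The method is {\em consistent} if the optimal value $\hat p(h)$ on the tree tends to $p(h)$ as the branching increases. For two stages, consistency is classical when the solution set is nonempty and bounded \cite{aw95,kw91}. For more stages, consistency and stability theorems are given in \cite{hrs06,kr25,pen05,pfp12,sha03}. They give sufficient conditions, and each relies on some combination of bounded decisions, recourse assumptions and continuity or equicontinuity of the data.

We show that consistency is a question of duality. When $h$ has an integrable lower bound, Theorem~\ref{thm:main} states that the primal and dual optimal values on the tree satisfy
\[
\hat p(h)\to d(\bar h)\quad\text{and}\quad \hat d(h)\to d(h).
\]
Here $\bar h$ is obtained from $h$ by adding equality constraints that all feasible strategies satisfy. We have $d(h)\le d(\bar h)\le p(h)$, and $d(\bar h)=d(h)$ when $h$ is polyhedral or real-valued. Nothing else is assumed about $h$ or $P$, and the branching factors may grow at unrelated rates. Thus {\em a feasible multistage linear program with a lower bound is approximated consistently by sampling if and only if it has no duality gap}. Every criterion for the absence of a duality gap in a problem with a lower bound, linearity of $\L$ in particular, becomes a consistency theorem. When gaps are possible, there may be no consistent estimator of $p(h)$ at all (Example~\ref{ex:gap}).

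Under \eqref{lb}, the shape of the tree starts to matter. Theorem~\ref{thm:unb} gives the necessary and sufficient condition on the trees for the same limits to hold. Section~\ref{sec:sol} proves convergence of strategies at all stages.

The link between duality gaps and discretization is known in linear semi-infinite programming \cite{gl98}, which corresponds to a single decision stage. For $T=1$, the convergence of $\hat d(h)$ is also related to the law of large numbers for allocation problems of Artstein and Hart \cite{ah81}. With several stages, the number of decision variables grows with the sample, and the tree may, with probability tending to one, contain nodes at which linearity fails. We deal with such nodes by reweighting the tree so that a given martingale becomes an exact martingale on it. The freedom to rescale dual variables, which is the content of $\lambda>0$ in \eqref{lb}, is what makes reweighting possible without a lower bound.

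Section~\ref{sec:MF} treats the optimal investment problem of \cite{per14}. For utilities bounded from above, no-arbitrage implies consistency even if the sampled trees contain arbitrage. For unbounded utilities, the conditions of \cite{per14} imply consistency if later stages branch fast enough, and no single rule of growth works for all markets.

\section{Limit of the sampled optimal value}\label{sec:val}

We use two results from \cite{per14}. The first is Lemma~2 there. Together with Fenchel's inequality, it gives $d(h)\le p(h)$.

\begin{lemma}\label{lem:perp}
Whenever $x\in\N$ and $v\in\N^\perp$ are such that $[x\cdot v]^+$ is integrable, $x\cdot v$ is integrable with mean zero.
\end{lemma}

The second is \cite[Theorem 1]{per14}, which is based on \cite{pp12}. It says that if a proper convex normal integrand $f$ on $\R^n\times\R^m$ has an integrable lower bound and $\{x\in\N\mid f^\infty(x,0)\le0\}$ is linear, then $\varphi(u)=\inf_{x\in\N}Ef(x,u)$ is lower semicontinuous with respect to convergence in probability. We record the following known consequence (compare \cite{pp22a}). Throughout, $\kappa=1/(1+|\bar x|)$.

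\begin{lemma}\label{lem:nogap}
If $h$ has an integrable lower bound and $\L$ is linear, then $p(h)=d(h)$.
\end{lemma}

\begin{proof}
We may assume $h\ge0$. The integrand $h_j(x)=\min_u\{h(x+u)+j\kappa|u|\}$ is $j$-Lipschitz and $0\le h_j(0)\le h(\bar x)+j$, so $Eh_j$ is finite and continuous on $L^1$. By Fenchel duality and \cite[Theorem 14.60]{rw98}, there is a $v\in L^\infty\cap\N^\perp$ with
\[
\inf_{x\in\N\cap L^1}Eh_j(x)=-Eh_j^*(v)\le -Eh^*(v)\le d(h).
\]
Taking $f(x,u)=h(x+u)$, we thus find $u^j\in L^0$ with $\varphi(u^j)+jE[\kappa|u^j|]\le d(h)+1/j$. Then $u^j\to0$ in probability, so $p(h)=\varphi(0)\le d(h)$.
\end{proof}

We now describe the sampling. Given positive integers $N_1,\ldots,N_T$, a {\em node} of depth $t$ is a sequence $(i_1,\ldots,i_t)$ with $1\le i_s\le N_s$, and a {\em leaf} is a node of depth $T$. A {\em random tree} attaches a random label in $\Xi_t$ to each node of depth $t\ge1$. The labels on the path to a leaf form a point of $\Omega$, the scenario of the leaf.

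Let $I=(I_1,\ldots,I_T)$ be a uniformly distributed leaf, independent of the labels, and let $\xi$ be its scenario. We write $\PP$ and $\EE$ for the completed joint law of the labels and $I$, and its expectation. Functions on $\Omega$ are regarded as random variables by evaluating them at $\xi$. Let $\hat\F_t$ be generated by all the labels, by $I_1,\ldots,I_t$ and by the null sets. The corresponding conditional expectation $\hat E_t$ is the average over the leaves below the current node, and $\hat E:=\hat E_0$ is the average over all leaves.

A sequence of random trees, indexed by $k$, is {\em admissible} if
\begin{enumerate}
\item[(S1)] $\xi$ has law $P$ for every $k$,
\item[(S2)] $\hat E_{t-1}\eta-E_{t-1}\eta\to0$ in probability for every $t\ge1$ and $\eta\in L^\infty(\F_t)$.
\end{enumerate}
Objects with a hat depend on $k$, and limits are taken as $k\to\infty$.

The basic example is {\em conditional sampling}. There the labels of the children of each node are drawn independently from the conditional law of $\xi_t$ given the labels leading to the node. The second moment of the difference in (S2) is then at most $\|\eta\|_\infty^2/N_t$, so the sequence is admissible whenever $\min_tN_t\to\infty$. No independence between nodes is required in (S1)--(S2). For instance, when $\xi_1,\ldots,\xi_T$ are independent, all nodes of a given depth may share one sample.

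From now on, an admissible sequence is fixed. By (S1), a $P$-null set is almost surely avoided by every leaf. Since conditional expectations are contractions in $L^1$, (S2) extends to integrable $\eta$, and summing over the stages gives
\begin{equation}\label{lln}
\EE|\hat E_t\eta-E_t\eta|\to0\quad\text{for all $\eta\in L^1$ and all $t$}.
\end{equation}

Let $\hat\N$ be the finite-dimensional space of $\R^n$-valued functions $x$ on the leaves such that $x_t$ depends only on $(i_1,\ldots,i_t)$. Its orthogonal complement is $\hat\N^\perp=\{w\mid\hat E_tw_t=0\ \forall t\}$. Each $x\in\N$ defines a random element of $\hat\N$. The sampled optimal values are
\[
\hat p(h)=\inf_{x\in\hat\N}\hat Eh(x),\qquad \hat d(h)=\sup_{w\in\hat\N^\perp}-\hat Eh^*(w).
\]
They are measurable by \cite[Theorem 14.37]{rw98}, which also provides the measurable minimizers used below.

We need two facts from finite-dimensional duality \cite[Sections 30--31]{roc70}. First, $\hat p(h)=\hat d(h)$ if $h$ is polyhedral or if some $x\in\hat\N$ belongs to the relative interior $\ri\dom h$ at every leaf. Second, let $\hat\varphi(u)=\inf_{x\in\hat\N}\hat Eh(x+u)$ for functions $u$ on the leaves. If $\hat\varphi$ never equals $-\infty$, then $\hat d(h)$ is the value at the origin of its lower semicontinuous hull.

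The following lemma corrects the sampling error of one stage by a small change of weights. The formula for the weights is that of calibration estimators in survey sampling \cite{ds92}.

\begin{lemma}\label{lem:step}
Let $\zeta\in L^1(\F_t;\R^l)$, and let $\hat Z\in[0,1]$ be $\hat\F_t$-measurable with $\hat Z\to1$ in probability. There exist $\hat\F_t$-measurable $\hat\gamma$ and $\hat\F_{t-1}$-measurable $\hat r\in[0,\infty]$ such that $\hat r\to0$ in probability and, on $\{\hat r<\infty\}$,
\[
|\hat\gamma-1|\le\hat r\quad\text{and}\quad\hat E_{t-1}[\hat\gamma\hat Z\zeta]=E_{t-1}\zeta.
\]
\end{lemma}

\begin{proof}
Define
\[
\Sigma=E_{t-1}\frac{\zeta\zeta^\top}{1+|\zeta|},\qquad\hat\Sigma=\hat E_{t-1}\frac{\hat Z\zeta\zeta^\top}{1+|\zeta|},\qquad\hat e=E_{t-1}\zeta-\hat E_{t-1}[\hat Z\zeta].
\]
The law of $\zeta$ does not depend on $k$, so $\EE[(1-\hat Z)|\zeta|]\to0$. By \eqref{lln}, $\hat\Sigma-\Sigma\to0$ and $\hat e\to0$ in $L^1$.

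Let $L$ be the range of $\Sigma$ and $\mu$ its smallest positive eigenvalue, with $\mu=1$ if $\Sigma=0$. If $\Pi$ is the projection onto $L^\perp$, then $E_{t-1}[|\Pi\zeta|^2/(1+|\zeta|)]={\rm tr}(\Pi\Sigma)=0$, so $\zeta\in L$ almost surely. Since $L$ is $\F_{t-1}$-measurable, it contains $\hat e$ and the range of $\hat\Sigma$.

On the event $\{\|\hat\Sigma-\Sigma\|\le\mu/2\}$, whose probability tends to one, $\hat\Sigma$ is a bijection of $L$. The solution $\hat\theta\in L$ of $\hat\Sigma\hat\theta=\hat e$ then satisfies $|\hat\theta|\le2|\hat e|/\mu$. On this event we set
\[
\hat\gamma=1+\frac{\hat\theta\cdot\zeta}{1+|\zeta|},\qquad\hat r=\frac{2|\hat e|}{\mu},
\]
and elsewhere $\hat\gamma=1$ and $\hat r=\infty$.
\end{proof}

A large tree may have many nodes where no small correction exists. We give them weight zero and let their ancestors make up for the loss.

\begin{lemma}\label{lem:cal}
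Let $\eta\in L^1(\R^l)$ and let $\hat B$ be events with $\PP(\hat B)\to0$. There exist random variables $\hat\alpha\in[0,1]$ such that $\hat\alpha=0$ on $\hat B$, $\hat\alpha\to1$ in probability and
\[
\hat E_t[\hat\alpha(\eta-E_t\eta)]=0\quad\text{for all $t$}.
\]
\end{lemma}

\begin{proof}
Let $\zeta_t=E_t\eta-E_{t-1}\eta$. By backward induction, we construct $\hat\alpha_t\in[0,1]$ that vanish on $\hat B$, tend to one in probability and satisfy
\begin{equation}\label{ind}
\hat E_{s-1}[\hat\alpha_t\zeta_s]=0\quad\text{for all $s>t$}.
\end{equation}
Start with $\hat\alpha_T=1-\one_{\hat B}$. Given $\hat\alpha_t$, apply Lemma~\ref{lem:step} to $\zeta_t$ and $\hat Z=\hat E_t\hat\alpha_t$, and let
\[
\hat\alpha_{t-1}=\one_{\{\hat r\le1\}}\frac{\hat\gamma}{1+\hat r}\,\hat\alpha_t.
\]
The new factor lies in $[0,1]$ and tends to one. It is $\hat\F_t$-measurable, so the equations \eqref{ind} are preserved. On $\{\hat r\le1\}$,
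\[
(1+\hat r)\hat E_{t-1}[\hat\alpha_{t-1}\zeta_t]=\hat E_{t-1}[\hat\gamma\hat Z\zeta_t]=E_{t-1}\zeta_t=0,
\]
while $\hat\alpha_{t-1}=0$ on $\{\hat r>1\}\in\hat\F_{t-1}$. This completes the induction. Since $\eta-E_t\eta=\sum_{s>t}\zeta_s$, we may take $\hat\alpha=\hat\alpha_0$.
\end{proof}

Lemma~\ref{lem:cal} carries dual variables from \eqref{d} to the tree: if $\eta=v\in\N^\perp$, then $\hat\alpha v\in\hat\N^\perp$. Averaging over trees carries them back. Let $w$ be a bounded random element of $\hat\N^\perp$ and $\phi$ a convex normal integrand such that $\phi(w)$ is integrable. Then
\begin{equation}\label{avg}
v:=\EE[w\mid\xi]\in\N^\perp\quad\text{and}\quad\phi(v)\le\EE[\phi(w)\mid\xi].
\end{equation}
Indeed, $E[x\cdot v]=\EE\hat E[x\cdot w]=0$ for every bounded $x\in\N$, and the inequality is Jensen's for the conditional law of $w$ given $\xi$. This gives a dual version of the familiar bound $\EE\hat p(h)\le p(h)$ of \cite{mmw99,sha03}.

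\begin{lemma}\label{lem:bias}
If $h\ge0$, then $\hat d(h)\ge0$ and $\EE\hat d(h)\le d(h)$.
\end{lemma}

\begin{proof}
Let $\hat d_j$ be the maximum of $-\hat Eh^*$ over the compact set $\{w\in\hat\N^\perp\mid|w|\le j\kappa\}$, and let $w$ be a measurable maximizer. Since $h^*(0)\le0$, we have $0\le\hat d_j\uparrow\hat d(h)$. From
\[
h^*(w)\ge\bar x\cdot w-h(\bar x)\ge-j-h(\bar x)
\]
and $\hat Eh^*(w)\le0$ we see that $h^*(w)$ is integrable. By \eqref{avg}, $\EE\hat d_j=-\EE h^*(w)\le-Eh^*(v)\le d(h)$. The claim follows by monotone convergence.
\end{proof}

A sampled problem can have a duality gap of its own. To identify the limit of $\hat p(h)$ in that case too, we use a stochastic version of the facial reduction of Borwein and Wolkowicz \cite{bw81}.

Let $H$ be a measurable mapping whose values are affine subsets of $\R^n$. A pair $(v,b)\in\N^\perp\times L^1$ is a {\em certificate} for $H$ if $Eb\le0$ and, almost surely,
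\[
x\cdot v(\omega)\le b(\omega)\quad\text{for all }x\in H(\omega)\cap\dom h(\cdot,\omega).
\]
If a feasible $x\in\N$ belongs to $H$ almost surely, Lemma~\ref{lem:perp} then gives
\begin{equation}\label{cert}
x\cdot v=b\ \text{ almost surely},\qquad Eb=0.
\end{equation}
Let $\HH$ be the smallest class of such mappings that contains $H\equiv\R^n$, is closed under countable intersections, and contains $H\cap\{x\mid x\cdot v=b\}$ whenever $H\in\HH$ and $(v,b)$ is a certificate for $H$. By \eqref{cert}, every feasible strategy belongs almost surely to every member of $\HH$.

Intersecting a minimizing sequence, we find an $\bar H\in\HH$ that minimizes the expected dimension. For any $H\in\HH$, the mapping $\bar H\cap H$ has the same expected dimension as $\bar H$, so $\bar H\subseteq H$ almost surely. We define the {\em reduced integrand}
\[
\bar h(x,\omega)=\begin{cases}h(x,\omega)&\text{if $x\in\bar H(\omega)$},\\+\infty&\text{otherwise}.\end{cases}
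\]
The mapping $\bar H$ is determined by $\dom h$ and $P$, and does not depend on the trees. Clearly,
\[
d(h)\le d(\bar h)\le p(\bar h)=p(h).
\]
The next lemma says that the trees enforce the added constraints at most leaves, and that these constraints remove the gaps of the sampled problems.

\begin{lemma}\label{lem:red}
\begin{enumerate}
\item[(a)] There are events $\hat B$ with $\PP(\hat B)\to0$ outside of which every $x\in\hat\N$ with $\hat Eh(x)<\infty$ belongs to $\bar H$ at the leaf $I$.
\item[(b)] We have $\hat p(\bar h)=\hat d(\bar h)$ almost surely, for every $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We show that the members of $\HH$ that have the stated property are closed under the two operations defining $\HH$. The constant mapping $\R^n$ has the property.

Let $H^j$ have the property with events $\hat B^j$. A decreasing sequence of affine sets is eventually constant, so the probability of $A_J=\{\bigcap_jH^j\ne\bigcap_{j\le J}H^j\}$ tends to zero as $J\to\infty$. For $\bigcap_jH^j$ we may thus take $\hat B=A_{J_k}\cup\bigcup_{j\le J_k}\hat B^j$, where $J_k\to\infty$ slowly enough.

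Next let $H$ have the property with events $\hat B$, and let $(v,b)$ be a certificate for $H$. Take $\hat\alpha$ from Lemma~\ref{lem:cal} with $\eta=(v,b)$. Since $Eb=0$ by \eqref{cert}, we have $\hat E[\hat\alpha(b-x\cdot v)]=0$ for all $x\in\hat\N$. If $\hat Eh(x)<\infty$, then $x\in H\cap\dom h$ at each leaf where $\hat\alpha>0$, so all terms of this average are nonnegative. They must all vanish. Hence $H\cap\{x\mid x\cdot v=b\}$ has the property with the events $\{\hat\alpha=0\}$.

(b) Let $\sigma$ be the support function of $\dom\bar h$ and let $z$ be a measurable selection of $\ri\dom\bar h$. Let $w$ be a measurable minimizer of $\hat E[w\cdot z]$ over the compact set
\[
\{w\in\hat\N^\perp\mid\hat E\sigma(w)\le0,\ |w|\le1/(1+|z|)\},
\]
which contains the origin. Since $\sigma(w)\ge w\cdot z\ge-1$, the variable $\sigma(w)$ is integrable with $\EE\sigma(w)\le0$. By \eqref{avg}, $v=\EE[w\mid\xi]$ and $b=\EE[\sigma(w)\mid\xi]$ form a certificate for $\bar H$. Minimality of $\bar H$ gives $z\cdot v=b$ almost surely, so
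\[
\EE\hat E[w\cdot z]=E[z\cdot v]=Eb=0.
\]
The minimum is nonpositive, so it is zero almost surely.

Consider a tree for which $\hat\N$ does not meet the product $C$ over the leaves of the sets $\ri\dom\bar h$. By \cite[Theorem 11.2]{roc70}, there is a $w'\in\hat\N^\perp$ with $\hat E[w'\cdot x]<0$ for all $x\in C$. Then $\hat E\sigma(w')\le0$ and $\hat E[w'\cdot z]<0$, so a small positive multiple of $w'$ makes the minimum negative. Thus $\hat\N$ meets $C$ almost surely, and the claim follows.
\end{proof}

We come to the main result.

\begin{theorem}\label{thm:main}
If $h$ has an integrable lower bound, then for every admissible sequence of trees,
\[
\hat d(h)\to d(h)\quad\text{and}\quad\hat p(h)\to d(\bar h)\quad\text{in $L^1$}.
\]
The second limit also holds almost surely if the trees are truncations of one infinite conditional sample and each $N_t$ increases to infinity with $k$.
\end{theorem}

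\begin{proof}
By \eqref{lln}, we may subtract the lower bound and assume $h\ge0$. If $X_k\ge0$ and $\EE X_k\le a<\infty$, then $\EE|X_k-a|\le2\EE(a-X_k)^+$. For such variables, $L^1$-convergence to $a$ follows once $\PP(X_k<a-\delta)\to0$ for every $\delta>0$. Lemmas~\ref{lem:bias} and \ref{lem:red}(b) give
\[
\EE\hat d(h)\le d(h),\qquad\EE\hat p(h)\le\EE\hat p(\bar h)=\EE\hat d(\bar h)\le d(\bar h),
\]
so it remains to bound $\hat d(h)$ and $\hat p(h)$ from below.

Let $v\in\N^\perp$ satisfy $Eh^*(v)<\infty$. As $d(h)<\infty$, $h^*(v)$ is integrable. Take $\hat\alpha$ from Lemma~\ref{lem:cal} with $\eta=v$ and $\hat B=\emptyset$. Then $\hat\alpha v\in\hat\N^\perp$, and $h^*(\hat\alpha v)\le\hat\alpha h^*(v)$ by convexity, since $h^*(0)\le0$. Thus
\[
\hat d(h)\ge-\hat E[\hat\alpha h^*(v)].
\]
The right side tends to $-Eh^*(v)$ in $L^1$. As $v$ was arbitrary, the first limit follows.

Now let $v\in\N^\perp$ satisfy $E\bar h^*(v)<\infty$, and take $\hat\alpha$ from Lemma~\ref{lem:cal} with the events $\hat B$ of Lemma~\ref{lem:red}(a). If $x\in\hat\N$ and $\hat Eh(x)<\infty$, then $h(x)=\bar h(x)$ at every leaf where $\hat\alpha>0$. Therefore
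\[
\hat Eh(x)\ge\hat E[\hat\alpha h(x)]\ge\hat E[\hat\alpha(x\cdot v-\bar h^*(v))]=-\hat E[\hat\alpha\bar h^*(v)].
\]
The right side does not depend on $x$ and tends to $-E\bar h^*(v)$. This gives the second limit.

For the last claim, write $\hat p^k$ for $\hat p(h)$ on the $k$th tree. Consider the permutations of the children, within the $k$th tree, of a single node, where each child is moved together with all its descendants in the infinite tree. They generate a finite group $G_k$ that preserves the law of the sample and acts transitively on the leaves of the $k$th tree. We have $G_k\subseteq G_{k+1}$, so the $\sigma$-algebras ${\cal E}_k$ of $G_k$-invariant events decrease, and $\hat p^k$ is ${\cal E}_k$-measurable.

By transitivity, the objective on tree $k+1$ is the average of the objectives on the images of tree $k$ under $G_{k+1}$. Minimizing each term separately gives $\hat p^{k+1}\ge\EE[\hat p^k\mid{\cal E}_{k+1}]$. Thus $(\hat p^k)$ is a reversed supermartingale, and it converges almost surely.
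\end{proof}

\begin{corollary}\label{cor:iff}
If $h$ has an integrable lower bound, the following are equivalent:
\begin{enumerate}
\item[(a)] $\hat p(h)\to p(h)$ in probability for some admissible sequence of trees,
\item[(b)] $\hat p(h)\to p(h)$ in $L^1$ for every admissible sequence of trees,
\item[(c)] $p(\bar h)=d(\bar h)$.
\end{enumerate}
These conditions hold if $p(h)=d(h)$, and in particular if $\L$ is linear. If $h$ is polyhedral or real-valued, they are equivalent to $p(h)=d(h)$.
\end{corollary}

\begin{proof}
For polyhedral or real-valued $h$, we have $\hat p(h)=\hat d(h)$, so Theorem~\ref{thm:main} gives $d(\bar h)=d(h)$. The rest follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:nogap}.
\end{proof}

The failure caused by a duality gap cannot, in general, be repaired by a better use of the sample. The category argument below goes back to Le Cam and Schwartz \cite{ls60}.

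\begin{example}\label{ex:gap}
Let $T=1$, $n_0=2$, $n_1=0$ and $\Xi_1=\{1,2,\ldots\}$, and consider the linear program
\[
\minimize\quad1-x^1\quad\text{subject to}\quad0\le x^1\le1,\quad\xi_1x^1\le x^2\ \text{ a.s.}
\]
Its optimal value is $0$ if $P$ has finite support and $1$ otherwise, while $\hat p(h)=d(h)=0$ always.

Suppose that some estimators $\theta_N$, based on $N$ independent observations, converged in probability to the optimal value for every $P$. We may assume $0\le\theta_N\le1$. The functions $P\mapsto E_P\theta_N$ are continuous in the total variation metric, which is complete. By Baire's theorem, their pointwise limit has a point of continuity. This is impossible, since the laws with finite support and those with infinite support are both dense.
\end{example}

The reduction cannot be omitted for general convex objectives.

\begin{example}
Let $T=1$, $n_0=2$ and $n_1=0$, with two equally likely scenarios. In the first, $h(x)=\exp(-\sqrt{x^1x^2})$ on $\R^2_+$, as in \cite[Section 30]{roc70}. In the second, $h(x)=0$ on $\{x^1=0\}$. Elsewhere $h=+\infty$. Once the second scenario has been drawn, $\hat p(h)$ is the relative frequency of the first. On the other hand, $\hat d(h)=0$, since an arbitrarily small perturbation allows $x^1>0$ in the first scenario. Thus $d(h)=0$ and $d(\bar h)=p(h)=1/2$.
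\end{example}

We turn to objectives without a lower bound. In \cite{per14}, such problems are reduced to bounded ones by means of Lemma~\ref{lem:perp}. On a sampled tree the lemma fails, and we measure the failure by
\[
\hat\eps(v)=\sup_{x\in\hat\N}\frac{|\hat E[x\cdot v]|}{\hat E|x\cdot v|}\in[0,1],
\]
where $0/0=0$. This is a normalization of the best gain-loss ratio of \cite{bl00}.

\begin{theorem}\label{thm:unb}
Let $v\in\N^\perp$. For an admissible sequence of trees, the following are equivalent:
\begin{enumerate}
\item[(a)] $\hat\eps(v)\to0$ in probability,
\item[(b)] for every feasible $h$ that satisfies \eqref{lb} with this $v$ and some $\lambda>0$ and $\beta\in L^1$,
\[
\hat d(h)\to d(h)\quad\text{and}\quad\hat p(h)\to d(\bar h)\quad\text{in probability}.
\]
\end{enumerate}
If $\L$ is linear, both limits in (b) equal $p(h)$.
\end{theorem}

\begin{proof}
Assume (a). By \eqref{lln}, we may take $\beta=0$. Let $\tilde v=(1+\lambda/2)v$, $c=1+2/\lambda$ and
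\[
g(x,\omega)=h(x,\omega)-x\cdot\tilde v(\omega).
\]
Then \eqref{lb} reads $|x\cdot\tilde v|\le cg(x)$, so $g\ge0$.

We first compare the original problems, as in \cite{per14}. If $x\in\N$ and $Eh(x)<\infty$ or $Eg(x)<\infty$, then $[x\cdot v]^+$ is integrable. By Lemma~\ref{lem:perp}, $Eh=Eg$ on $\N$. If $h^\infty(x)\le0$ or $g^\infty(x)\le0$, then $x\cdot v\le0$, and so $x\cdot v=0$. Thus $g$ and $h$ have the same set $\L$. Finally, $g^*(w)=h^*(w+\tilde v)$ and $\dom g=\dom h$, so $d(g)=d(h)$ and $d(\bar g)=d(\bar h)$. In particular, the last claim follows from Lemma~\ref{lem:nogap}.

For $x\in\hat\N$ and any function $u$ on the leaves,
\[
|\hat E[(x+u)\cdot\tilde v]|\le\hat\eps(v)\hat E|x\cdot\tilde v|+\hat E|u\cdot\tilde v|\le c\hat\eps(v)\hat Eg(x+u)+2\hat E|u\cdot\tilde v|.
\]
Hence, whenever $\hat Eg(x+u)<\infty$, or equivalently $\hat Eh(x+u)<\infty$,
\begin{equation}\label{comp}
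|\hat Eh(x+u)-\hat Eg(x+u)|\le c\hat\eps(v)\hat Eg(x+u)+2\hat E|u\cdot\tilde v|.
\end{equation}
Consider the event $\{c\hat\eps(v)<1\}$. Minimizing over $x$ with $u=0$ shows that $\hat p(h)$ lies between $(1\pm c\hat\eps(v))\hat p(g)$. Minimizing over $x$ for general $u$ shows that $\hat\varphi>-\infty$, and taking lower semicontinuous hulls at $u=0$ shows that $\hat d(h)$ lies between $(1\pm c\hat\eps(v))\hat d(g)$. Theorem~\ref{thm:main}, applied to $g$, now gives (b).

Conversely, take $h(x)=x\cdot v+\lambda[x\cdot v]^+$. Then $d(h)=p(h)=0$, while $\hat p(h)=-\infty$ on $\{\hat\eps(v)>\lambda/(2+\lambda)\}$. Since $\lambda>0$ is arbitrary, (b) implies (a).
\end{proof}

As in \cite{per14}, one cannot allow $\lambda=0$: for $h(x)=x\cdot v$, we have $\hat p(h)=-\infty$ whenever $\hat\eps(v)>0$. Condition (a) is trivial when $v=0$. The next lemma shows that it can always be achieved by branching fast enough at the later stages. For $T=1$, the lemma imposes no restriction.

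\begin{lemma}\label{lem:growth}
For each $v\in\N^\perp$, there is a function $\Lambda:\mathbb N\to\mathbb N$ such that conditional sampling is admissible and satisfies $\hat\eps(v)\to0$ in probability whenever
\begin{equation}\label{growth}
N_1\to\infty\quad\text{and}\quad N_t\ge\Lambda(N_1\cdots N_{t-1}),\quad t=2,\ldots,T.
\end{equation}
\end{lemma}

\begin{proof}
If $\hat\alpha v\in\hat\N^\perp$, then $\hat E[x\cdot v]=\hat E[(1-\hat\alpha)x\cdot v]$ for all $x\in\hat\N$, so
\begin{equation}\label{epsb}
\hat\eps(v)\le\max_{\text{leaves}}|\hat\alpha-1|.
\end{equation}
Let $M_t=E_tv$. Call a node of depth $t-1$ {\em $\delta$-regular} if its children can be given weights $\hat\gamma_t\in[1-\delta,1+\delta]$ with $\hat E_{t-1}[\hat\gamma_tM_t]=M_{t-1}$. If all nodes other than leaves are $\delta$-regular, then $\hat\alpha=\hat\gamma_1\cdots\hat\gamma_T$ satisfies $\hat E_t[\hat\alpha v]=\hat\gamma_1\cdots\hat\gamma_tM_t$. The $t$th component of $M_t$ is zero, so $\hat\alpha v\in\hat\N^\perp$, and \eqref{epsb} gives $\hat\eps(v)\le(1+\delta)^T-1$.

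Under conditional sampling, the probability that a given node of depth $t-1$ is not $\delta$-regular depends only on $t$, $N_t$ and $\delta$. Denote it by $\pi_t(N_t,\delta)$. It is nonincreasing in $\delta$, and it tends to zero as $N_t\to\infty$, by Lemma~\ref{lem:step} with $\zeta=M_t$ and $\hat Z=1$. Choose $\Lambda(j)\ge j$ so that $\pi_t(N,1/j)\le j^{-2}$ for all $t$ and all $N\ge\Lambda(j)$. Under \eqref{growth}, once $N_1\ge1/\delta$, the expected number of nodes that are not $\delta$-regular is
\[
\sum_{t=1}^TN_1\cdots N_{t-1}\pi_t(N_t,\delta)\le\pi_1(N_1,\delta)+\frac{T-1}{N_1}.
\]
This tends to zero for every $\delta>0$.
\end{proof}

\section{Convergence of solutions}\label{sec:sol}

The sampled problems need not have solutions even when $\L=\{0\}$, so we work with approximate solutions. In this section, $x^k$ denotes an element of $\hat\N$ that depends measurably on the labels of the $k$th tree. It is regarded as a random vector by evaluating it at the leaf $I$. We first show that limits of such strategies are mixtures of elements of $\N$.

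\begin{lemma}\label{lem:mix}
If $(x^k)$ is bounded in probability, there are a subsequence and a jointly measurable family $z^a\in\N$, $a\in[0,1]^{T+1}$, such that along the subsequence,
\[
\int E\phi(z^a)\,da\le\liminf\EE\phi(x^k)
\]
for every nonnegative normal integrand $\phi$, convex or not. If $\phi$ is bounded and continuous in $x$, then $\EE\phi(x^k)$ converges to the left side.
\end{lemma}

\begin{proof}
The laws of $(\xi,x^k)$ have first marginal $P$ and tight second marginals. Prokhorov's theorem for Young measures \cite{bal00} gives a subsequence and a law $\nu$ on $\Omega\times\R^n$ with first marginal $P$ such that $\int\phi\,d\nu\le\liminf\EE\phi(x^k)$ for all nonnegative normal integrands $\phi$. If $\phi$ is bounded and continuous in $x$, applying this also to $\sup\phi-\phi$ gives convergence.

For bounded continuous $\psi$ and $\eta\in L^\infty$, \eqref{lln} yields
\[
\EE[\psi(x^k_0,\ldots,x^k_t)(\eta-E_t\eta)]=\EE[\psi(x^k_0,\ldots,x^k_t)(\hat E_t\eta-E_t\eta)]\to0.
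\]
Thus, under $\nu$, the vector $(x_0,\ldots,x_t)$ is conditionally independent of $\xi$ given $\xi_1,\ldots,\xi_t$. The conditional law of $x_t$ given $(\xi,x_0,\ldots,x_{t-1})$ is therefore a Borel kernel in $(\xi_1,\ldots,\xi_t,x_0,\ldots,x_{t-1})$. By \cite[Lemma 3.22]{kal02}, it is the law of a Borel function of these variables and of a uniform variable $a_t$. Composing these functions for $t=0,\ldots,T$ defines $z^a$.
\end{proof}

The normalization in the next proof follows the standard argument of arbitrage theory \cite{ks01}.

\begin{lemma}\label{lem:tight}
If $h\ge0$, $\L=\{0\}$ and $\sup_k\EE h(x^k)<\infty$, then $(x^k)$ is bounded in probability.
\end{lemma}

\begin{proof}
Let $K(\omega)=\{x\mid h^\infty(x,\omega)\le0\}$ and $\Delta(x,\omega)=\dist(x,K(\omega))/(1+|x|)$. The function $\Delta$ is bounded and $2$-Lipschitz in $x$, and $\Delta(\tau x)\le\Delta(x)$ for $\tau\in[0,1]$. Recall that a sequence is bounded in probability if its product with every sequence of constants $\tau_k\in(0,1]$, $\tau_k\to0$, tends to zero in probability. All limits in this proof are in probability.

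We prove by backward induction on $t$ that if $y^k\in\hat\N$ vanishes before time $t$ and $\Delta(y^k)\to0$, then $y^k\to0$. For $t=T+1$ this is trivial. Assume it for $t+1$, and let $w^k=y^k/(1+|y^k_t|)$. Then $w^k\in\hat\N$ and $\Delta(w^k)\to0$. For constants $\tau_k\to0$, replacing the $t$th component of $\tau_kw^k$ by zero changes it by at most $\tau_k$. The induction hypothesis thus gives $\tau_kw^k\to0$, so $(w^k)$ is bounded in probability.

Apply Lemma~\ref{lem:mix} to any subsequence of $(w^k)$. With $\phi=\Delta$, we find that $z^a\in\L=\{0\}$ for almost every $a$. With $\phi=|x|\wedge1$, we then get convergence to zero along a further subsequence. Hence $w^k\to0$, and so $y^k\to0$. The induction is complete.

On a level set of $h(\cdot,\omega)$, all cluster points of $x/|x|$ as $|x|\to\infty$ lie in $K(\omega)$. Thus $\sup\{\Delta(\tau x,\omega)\mid h(x,\omega)\le C\}\to0$ as $\tau\to0$, whenever the level set is nonempty. Since $h(x^k)$ is bounded in probability and the law of $\xi$ is fixed, $\Delta(\tau_kx^k)\to0$ whenever $\tau_k\to0$. The case $t=0$ gives $\tau_kx^k\to0$.
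\end{proof}

\begin{theorem}\label{thm:sol}
Assume \eqref{lb}, that $\hat\eps(v)\to0$ in probability and that $\L=\{0\}$. Let $\hat Eh(x^k)-\hat p(h)\to0$ in probability. If $S$ is a closed-valued measurable mapping such that every solution of \eqref{p} belongs to $S$ almost surely, then
\[
\dist(x^k,S)\to0\quad\text{in probability}.
\]
\end{theorem}

\begin{proof}
We may take $\beta=0$. Let $g\ge0$ be as in the proof of Theorem~\ref{thm:unb}. It has the same optimal value $p$, the same solutions and the same set $\L$ as $h$. By Theorem~\ref{thm:unb} and \eqref{comp}, $\hat Eg(x^k)\to p$ in probability. Choose $\delta_k\to0$ with $\PP(\hat Eg(x^k)>p+\delta_k)\to0$, and replace $x^k$ by $\bar x$ on this event. This does not affect the claim, and now $\limsup\EE g(x^k)\le p$.

By Lemma~\ref{lem:tight}, Lemma~\ref{lem:mix} applies to any subsequence. With $\phi=g$, it shows that $z^a$ solves \eqref{p} for almost every $a$. With $\phi=\dist(\cdot,S)\wedge1$, it then gives the claim along a further subsequence, which suffices.
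\end{proof}

In particular, $x_0^k$ approaches the set of optimal first-stage decisions. If \eqref{p} has a unique solution $x^*$, then $\L=\{0\}$ automatically. In that case the proportion of leaves where $x^k$ differs from $x^*$ by more than any given amount tends to zero.

\begin{remark}
The two lemmas also cover nonconvex problems, such as those with integer constraints. Let $h\ge0$ satisfy $\L=\{0\}$, and let $h'\ge h$ be any normal integrand with $p(h')<\infty$. Since $\EE\hat p(h')\le p(h')$, Lemmas~\ref{lem:tight} and \ref{lem:mix} apply to $1/k$-optimal strategies and give $\EE\hat p(h')\to p(h')$. Comparison with fixed strategies in \eqref{lln} gives $\EE[\hat p(h')-p(h')]^+\to0$. Hence $\hat p(h')\to p(h')$ in $L^1$.
\end{remark}

\section{Application to mathematical finance}\label{sec:MF}

Let $s$ be an adapted price process of finitely many assets, and let $u\in L^0$ be a liability due at time $T$. Let $V:\R\to\R\cup\{+\infty\}$ be a lower semicontinuous, convex, nondecreasing and nonconstant disutility function with $V(0)=0$. The optimal investment problem studied in \cite{per14} is
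\begin{equation}\label{alm}\tag{ALM}
\minimize\quad EV\Big(u-\sum_{t=0}^{T-1}x_t\cdot\Delta s_{t+1}\Big)\quad\text{over $x\in\N$},
\end{equation}
where $n_T=0$. We assume that it is feasible. Since $V^\infty(w)\le0$ exactly when $w\le0$, the set $\L$ consists of the strategies with nonnegative terminal gain. It is linear if and only if all such gains vanish, which is the no-arbitrage condition (NA).

It is well known that sampled trees may contain arbitrage even when the market does not \cite{kla02}. Part (a) below shows that this does not affect the limit of the optimal values when the utility $-V(-\,\cdot)$ is bounded from above. The hypothesis of part (b) is the ``two-$\lambda$-condition'' under which \cite{per14} proves the existence of solutions.

\begin{theorem}\label{thm:alm}
Assume (NA). The sampled optimal values of \eqref{alm} converge in probability to its optimal value in each of the following cases.
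\begin{enumerate}
\item[(a)] $V$ is bounded from below, and the sequence of trees is admissible.
\item[(b)] There is a martingale measure $Q\ll P$ with density $y$ such that $uy\in L^1$ and $EV^*(\lambda y)<\infty$ for two different $\lambda\ge0$. The trees are obtained by conditional sampling and satisfy \eqref{growth}, where $\Lambda$ depends only on $P$, $Q$ and $s$.
\item[(c)] There is a $Q$ as in (b), the variables $\xi_1,\ldots,\xi_T$ are independent, $y=\rho_1\cdots\rho_T$ and $\Delta s_t=A_{t-1}R_t$. Here $A_{t-1}$ is an $\F_{t-1}$-measurable matrix, and $\zeta_t=(\rho_t,\rho_tR_t)$ is a function of $\xi_t$ with mean $(1,0)$ and a finite moment of order $2T$. The trees are obtained by conditional sampling with $N_1=\cdots=N_T\to\infty$.
\end{enumerate}
In each case, if \eqref{alm} has a unique solution, approximate solutions of the sampled problems converge to it as in Theorem~\ref{thm:sol}.
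\end{theorem}

\begin{proof}
By Theorems~\ref{thm:unb} and \ref{thm:sol}, it suffices to find a $v$ that satisfies \eqref{lb} and $\hat\eps(v)\to0$. In (a), take $v=0$.

In (b) and (c), convexity of $V^*$ allows us to assume that the two values satisfy $0<\lambda_1<\lambda_2$. Let $v_t=-\lambda_1y\Delta s_{t+1}$. Then $v\in\N^\perp$, because $Q$ is a martingale measure. By Fenchel's inequality,
\[
h(x)\ge\frac{\lambda_i}{\lambda_1}x\cdot v+\lambda_iuy-V^*(\lambda_iy),\quad i=1,2.
\]
Since $V^*\ge0$, the last two terms are integrable, so \eqref{lb} holds with $\lambda=\lambda_2/\lambda_1-1$. The quantity $\hat\eps(v)$ does not depend on $\lambda_1$. Case (b) now follows from Lemma~\ref{lem:growth}.

In (c), let $N$ be the common branching factor. Let $\hat\gamma_t$ and $\hat r_t$ be given by the proof of Lemma~\ref{lem:step} with $\zeta=\zeta_t$ and $\hat Z=1$. There $\Sigma$ and $\mu$ are deterministic, while $\hat\Sigma-\Sigma$ and $\hat e$ are averages of $N$ independent, identically distributed, centered variables with a finite moment of order $2T$. The Marcinkiewicz--Zygmund inequality gives $\PP(\hat r_t>\delta)=O(N^{-T})$ for each $\delta>0$.

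Only $O(N^{T-1})$ nodes have children, so with probability tending to one, $\hat r_t\le\delta$ at all of them. On this event, $\hat E_{t-1}[\hat\gamma_t\rho_t]=1$ and $\hat E_{t-1}[\hat\gamma_t\rho_tR_t]=0$ for all $t$. Hence $\hat\gamma_1\cdots\hat\gamma_Tv\in\hat\N^\perp$, and \eqref{epsb} gives $\hat\eps(v)\le(1+\delta)^T-1$.
\end{proof}

Without a lower bound, no choice of branching factors is consistent in all markets, even among bounded martingales.

\begin{example}
Let $T=2$, and let any branching factors $(N_1^k,N_2^k)$ with $N_1^k\to\infty$ be given. Put $j_k=\lceil(N_1^k)^{1/2}\rceil$. Choose $q_j\in(0,1)$ with $q_j\le1/(kN_2^k)$ whenever $j\ge j_k$; for each $j$, these are finitely many conditions. Let $P(\xi_1\ge j)=1/j$ for $j=1,2,\ldots$, and let $\xi_2\in\{0,1\}$ satisfy $P(\xi_2=1\mid\xi_1)=q_{\xi_1}$. The process
\[
s_0=s_1=1,\qquad s_2=1+q_{\xi_1}-\xi_2
\]
is a bounded martingale that satisfies (NA). Let $u=0$, and let $V$ be real-valued and not affine. Then the two-$\lambda$-condition holds with $Q=P$, and the optimal value is zero by Jensen's inequality.

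Under conditional sampling, some node of depth one has a label $\xi_1\ge j_k$ with probability $1-(1-1/j_k)^{N_1^k}$, which tends to one. With conditional probability at least $1-1/k$, the price rises at all children of the first such node. The tree thus contains an arbitrage with probability tending to one. If $V$ is unbounded from below, the sampled optimal value is then $-\infty$. If $V$ is bounded from below and $N_2^k\to\infty$, the sampled optimal values on these same trees converge to zero, by Theorem~\ref{thm:alm}(a).
\end{example}

The linear form of the gains played no role in Sections~\ref{sec:val} and \ref{sec:sol}. Corollary~\ref{cor:iff} therefore applies without change to models with convex trading costs and portfolio constraints, such as those in \cite{pp12}.

\begin{thebibliography}{99}

\bibitem{ah81} Z. Artstein and S. Hart. Law of large numbers for random sets and allocation processes. {\em Math. Oper. Res.}, 6:485--492, 1981.

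\bibitem{aw95} Z. Artstein and R. J.-B. Wets. Consistency of minimizers and the SLLN for stochastic programs. {\em J. Convex Anal.}, 2:1--17, 1995.

\bibitem{bal00} E. J. Balder. Lectures on Young measure theory and its applications in economics. {\em Rend. Istit. Mat. Univ. Trieste}, 31(suppl. 1):1--69, 2000.

\bibitem{bl00} A. E. Bernardo and O. Ledoit. Gain, loss, and asset pricing. {\em J. Polit. Econ.}, 108:144--172, 2000.

\bibitem{bw81} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. {\em J. Math. Anal. Appl.}, 83:495--530, 1981.

\bibitem{ds92} J.-C. Deville and C.-E. S\"arndal. Calibration estimators in survey sampling. {\em J. Amer. Statist. Assoc.}, 87:376--382, 1992.

\bibitem{gl98} M. A. Goberna and M. A. L\'opez. {\em Linear Semi-Infinite Optimization}. Wiley, 1998.

\bibitem{hrs06} H. Heitsch, W. R\"omisch, and C. Strugarek. Stability of multistage stochastic programs. {\em SIAM J. Optim.}, 17:511--525, 2006.

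\bibitem{ks01} Yu. Kabanov and C. Stricker. A teachers' note on no-arbitrage criteria. In {\em S\'eminaire de Probabilit\'es XXXV}, pages 149--152. Springer, 2001.

\bibitem{kal02} O. Kallenberg. {\em Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem{kr25} D. S. T. Keehan and J. O. Royset. Epi-consistent approximation of stochastic dynamic programs. Preprint, 2025.

\bibitem{kw91} A. J. King and R. J.-B. Wets. Epi-consistency of convex stochastic programs. {\em Stochastics Stochastics Rep.}, 34:83--92, 1991.

\bibitem{kla02} P. Klaassen. Comment on ``Generating scenario trees for multistage decision problems''. {\em Management Sci.}, 48:1512--1516, 2002.

\bibitem{ls60} L. Le Cam and L. Schwartz. A necessary and sufficient condition for the existence of consistent estimates. {\em Ann. Math. Statist.}, 31:140--150, 1960.

\bibitem{mmw99} W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. {\em Oper. Res. Lett.}, 24:47--56, 1999.

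\bibitem{pen05} T. Pennanen. Epi-convergent discretizations of multistage stochastic programs. {\em Math. Oper. Res.}, 30:245--256, 2005.

\bibitem{pp12} T. Pennanen and A.-P. Perkki\"o. Stochastic programs without duality gaps. {\em Math. Program.}, 136:91--110, 2012.

\bibitem{pp22a} T. Pennanen and A.-P. Perkki\"o. Duality in convex stochastic optimization. arXiv:2205.02045, 2022.

\bibitem{pp22b} T. Pennanen and A.-P. Perkki\"o. Dual solutions in convex stochastic optimization. arXiv:2205.15825, 2022.

\bibitem{per14} A.-P. Perkki\"o. Stochastic programs without duality gaps for objectives without a lower bound. arXiv preprint, August 2014.

\bibitem{pfp12} G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. {\em SIAM J. Optim.}, 22:1--23, 2012.

\bibitem{roc70} R. T. Rockafellar. {\em Convex Analysis}. Princeton University Press, 1970.

\bibitem{rw76} R. T. Rockafellar and R. J.-B. Wets. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. {\em Math. Programming Stud.}, 6:170--187, 1976.

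\bibitem{rw98} R. T. Rockafellar and R. J.-B. Wets. {\em Variational Analysis}. Springer, 1998.

\bibitem{sha03} A. Shapiro. Inference of statistical bounds for multistage stochastic programming problems. {\em Math. Methods Oper. Res.}, 58:57--68, 2003.

\end{thebibliography}

\end{document}
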